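\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calF}{\mathcal F}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\can}{\mathsf{can}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Turnstile Streaming Algorithms Can Be Compiled\\ into Linear Sketches in Small Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a small-space turnstile algorithm always be replaced by a linear sketch that itself runs in small space? Jiang, Liu, and Yu (2026) proved that an $S$-bit algorithm for polynomial-length streams yields a linear sketch of $O(S)$ bits. Their theorem is existential: the matrix and the decoder are supplied as advice. Kallaugher and Price (STOC 2020) gave an explicit reduction, but only for \emph{deterministic} algorithms and, beyond total functions, for \emph{exponentially long} streams.

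We give an explicit reduction for randomized algorithms on polynomial-length streams. For final vectors $y\in\Z^n$ with $\|y\|_\infty\le D$, one fixed program, using the streaming algorithm as a black box, computes the entries of an $O(S)$-bit sketch and decodes it. It uses $O(S+\log(nD))$ bits of workspace, a uniformly random public string, and no advice. If stored random bits are also charged, a second construction needs $O((S+\log(nD))\log(nD))$ bits in all. Both run in time $2^{O(S)}\poly(n,D)$, and the exponential dependence on $S$ is necessary for black-box reductions.

The proof builds the sketch from collisions of the algorithm at a single memory state. An entropy argument shows that, after a prefix through independent random positions, the law of the current vector is almost invariant under these collisions.
\end{abstract}

\section{Introduction}

A turnstile stream presents a vector $y\in\Z^n$ as a sequence of updates $\pm e_i$. A linear sketch processes the stream by keeping a few linear forms in $y$, each modulo some integer. Sketches of different streams can be added, and the result does not depend on the order or the number of updates. A general streaming algorithm promises none of this.

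Li, Nguyen, and Woodruff~\cite{LNW14} showed that an algorithm that tolerates extremely long streams can nevertheless be replaced by a sketch. Jiang, Liu, and Yu~\cite[Theorem~1.1]{JLY26} obtained this conclusion from correctness on polynomial-length streams, turning $S$ bits of memory into a sketch of $O(S)$ bits.

These theorems bound the size of the sketch \emph{value}. They do not provide a small-space procedure for updating or decoding it. The matrix has $n$ columns and the decoder is a table with $2^{O(S)}$ entries, so the advice is longer than the memory one hoped to use. The issue is discussed by Kallaugher and Price~\cite{KP20}, and the computability of the matrix is flagged in a footnote to the main theorem of~\cite{JLY26}. It does not affect lower bounds. But it leaves open whether some problem has a small-space randomized turnstile algorithm and no small-space \emph{program} that maintains and decodes a linear sketch.

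\subsection{Our results}

We rule out this possibility. Our first theorem is set in the model of~\cite{JLY26}, where a public random string is free.

\begin{theorem}[Informal explicit reduction, see Theorem~\ref{thm:main}]\label{thm:i1}
Let $R\ge 2nD$. Suppose a randomized $S$-bit algorithm solves a problem with error $\delta$ on turnstile streams of length $\poly(R)$. Then a linear sketch of $O(S)$ bits, with moduli at most $\poly(R)$, solves it with error $\delta+O(1/R)$ on every $y$ with $\|y\|_\infty\le D$. One fixed program computes its moduli, its entries, and its decoder in $O(S+\log R)$ bits of workspace, given black-box access to the algorithm and $\poly(R)$ uniformly random public bits.
\end{theorem}

When $S\ge\log R$, maintaining and decoding the sketch thus takes $O(S)$ bits altogether, besides the calls to the algorithm. The program need not know which problem is being solved. It reproduces the output \emph{distribution} of the algorithm on a random stream ending at $y$, so the theorem covers approximation, promise, relation, and sampling problems. For nonnegative inputs, correctness on strict turnstile streams suffices.

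Our second theorem does without the public string.

\begin{theorem}[Informal short-seed reduction, see Theorem~\ref{thm:seed} and Corollary~\ref{cor:uniform}]\label{thm:i2}
Suppose the algorithm is a probabilistic machine whose whole memory, including workspace and stored random bits, is $S\ge\log R$ bits. Then a machine with $O(S\log R)$ bits of memory, counted in the same way, solves the problem with error $\delta+O(1/R)$ by maintaining $Ay$ for a random matrix $A\in\{-1,0,1\}^{O(S)\times n}$.
\end{theorem}

For $R=\poly(n)$ this is the $O(S\log n)$ bound that~\cite{KP20} obtained for deterministic algorithms. The table compares the reductions in this regime, with $S\ge\log n$.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
 & Algorithms & Stream length & Sketch bits & Space to run the sketch\\
\midrule
\cite{KP20} & deterministic, total function & $n+O(S)$ & $S$ & $O(S\log n)$\\
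\cite{KP20} & deterministic & exponential in $S$ & $S$ & $O(S\log n)$\\
\cite{JLY26} & randomized & $\poly(n)$ & $O(S)$ & not bounded\\
Theorem~\ref{thm:i1} & randomized & $\poly(n)$ & $O(S)$ & $O(S)$, public coins\\
Theorem~\ref{thm:i2} & randomized & $\poly(n)$ & $O(S\log n)$ & $O(S\log n)$, seed included\\
\bottomrule
\end{tabular}
\end{center}

Both reductions take time $2^{O(S)}\poly(R)$ per operation, which is polynomial for logarithmic-space algorithms. Proposition~\ref{prop:time} shows that every black-box reduction needs $\Omega(2^{S/2})$ queries. We do not optimize the exponent in the stream length, which is larger than in~\cite{JLY26}. We also leave open whether one construction can have both the sketch size of Theorem~\ref{thm:i1} and the total space of Theorem~\ref{thm:i2}.

\subsection{Related work}

\paragraph{Existential equivalences.}
The reduction of~\cite{LNW14} extends work of Ganguly~\cite{Gan08}, and was adapted to strict streams and multiple passes in~\cite{AHLW16}. Hosseini, Lovett, and Yaroslavtsev~\cite{HLY19} treated modular updates by Fourier analysis. Over $\Z$, the proof of~\cite{JLY26} shows that the heavy frequencies of a conditioned sum of Gaussians lie near a small finite group. We take from these last two papers the plan of running a random prefix, conditioning on memory states, and arguing that the last block is almost invariant under the kernel of the sketch. We do not address the mollified reduction of~\cite{JLY26}.

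\paragraph{Explicit equivalences.}
The closest work is~\cite[Theorems~2 and~12]{KP20}, whose stream lengths count updates of arbitrary magnitude. It searches in small space for pairs of streams that reach the same state, and takes the quotient by their differences. We use collisions in the same spirit. In~\cite{KP20}, however, the streams on which the algorithm must be correct are chosen by inspecting its transition function. A randomized algorithm has no guarantee on streams that depend on its seed. The same paper proves separations for short or box-constrained streams, so some assumption on the streams is needed.

\paragraph{Tools.}
Deriving almost invariance from the entropy increments of a random walk goes back to Kaimanovich and Vershik~\cite{KV83}. Lemma~\ref{lem:dense} combines a greedy covering in the style of Chang~\cite{Cha02} with triangular relations like those in~\cite{KP20,JLY26}. The use of Nisan's generator~\cite{Nis92} for sketches is due to Indyk~\cite{Ind06}.

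\section{Technical overview}

\paragraph{Collisions at one state.}
Run the algorithm on a random prefix, reaching state $\sigma$ and frequency vector $P$. To finish at $y$, one would append $y-P$. Our decoder computes a representative $\tilde y$ from the sketch and appends $\tilde y-P$ instead. This is harmless if, given $\sigma$, the law of $P$ hardly changes when shifted by $y-\tilde y$.

Call $x-x'$ a \emph{collision} if the increments $x$ and $x'$ lead from $\sigma$ to the same state. We choose the prefix so that typical collisions are harmless shifts. It then suffices to write $y-\tilde y$ as a sum of polynomially many typical collisions. In particular, the sketch depends on the prefix only through the $S$ bits of $\sigma$.

\paragraph{From collisions to a finite group.}
We cannot simply take the quotient of $\Z^n$ by sampled collisions. A short vector in their integer span might need exponentially large coefficients. Modulo an integer $q=\poly(R)$ all coefficients are small, but then we must justify shifts by multiples of $q$.

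We find such a $q$, and a matrix $C$ with $O(S/\log R)$ rows, for which $qv$ is harmless whenever $v$ is short and $Cv=0$. The sketch stores $Cy$ and the class of $y$ modulo $q$ and the collisions in $\ker C$. The second part lies in a group of order $2^{O(S)}$. Its addition table can be computed by sampling, and a logarithmic-space algorithm applied to this table gives the matrix.

\paragraph{Independent positions.}
In a prefix with independent increments, the last block must cancel all of them, so the decoder needs all their random bits. Our prefix instead jumps between independent \emph{positions} in a large box. Each position occurs in only two blocks. It can therefore be generated from a short seed and then forgotten. A small random walk can be added to these positions almost without changing their law, which lets us analyze the prefix as if it had independent increments.

\paragraph{Organization.}
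Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:structure} builds a sketch from harmless collisions, and Section~\ref{sec:invariance} constructs the prefix. Section~\ref{sec:reduction} proves the two reductions; the second does not use Section~\ref{sec:structure}. Section~\ref{sec:apps} treats uniform machines and running time.

\section{Preliminaries and notations}\label{sec:prelim}

We write $[q]=\{0,\dots,q-1\}$ and identify $[q]^n$ with $\Z_q^n$ when convenient. Logarithms are to base two, and $\tau_v\nu$ is the translate of a law $\nu$ by $v$. If $x$ is uniform in $[H]^n$, then
\begin{equation}\label{eq:shift}
\dTV(x,x+u)\le\|u\|_1/H .
\end{equation}

\subsection{Global parameters}

Throughout, $n\ge2$, $S,D\ge1$, and $R\ge2nD$ is a power of two that exceeds a large absolute constant. We put
\[
s\coloneqq S+\log R .
\]
All implicit constants, including the exponents in $R^{O(1)}$, are absolute.

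\subsection{Streaming algorithms and explicit sketches}

An \emph{$S$-bit algorithm} has states in $\{0,1\}^S$ and a random seed $\rho$. The seed determines an initial state, an output function, and a transition function defined on every state and every update $\pm e_i$. Time-dependent transitions can be handled by storing a clock in the state. A stream is \emph{strict} if all its prefix sums are nonnegative. The block $\can(v)$ applies $|v_i|$ updates $\operatorname{sgn}(v_i)e_i$ for $i=1,\dots,n$ in order. We write $\sigma\cdot v$ for the state reached from $\sigma$ on $\can(v)$.

A \emph{linear sketch} is a map $\calA y=(\langle a_j,y\rangle\bmod q_j)_{j\le m}$ with $a_j\in\Z^n$ and $q_j\ge2$, together with a decoder. Its \emph{size} is $\sum_j\log q_j$, which also bounds $m$. Our decoders return a memory state, to which the algorithm's output function is then applied.

\begin{definition}[Simulation]
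A randomized sketch, whose randomness includes $\rho$, \emph{$(T,\eta)$-simulates} an algorithm if the following holds for every $y\in\Z^n$ with $\|y\|_\infty\le D$. There is a random stream, independent of $\rho$, of length at most $T$, with final vector $y$, and strict if $y\ge0$, such that
\[
\dTV\bigl((\rho,\text{state decoded from }\calA y),\ (\rho,\text{final state on the stream})\bigr)\le\eta .
\]
\end{definition}

Thus, if the algorithm errs with probability at most $\delta$ on each such stream, the sketch errs on $y$ with probability at most $\delta+\eta$.

\begin{definition}[Explicit objects]
An object is \emph{explicit} if each of its entries is computed by a fixed deterministic machine that always halts and uses $O(s)$ bits of workspace. The machine receives $n,D,R,S$. It has read-only access to its input and to the random string under discussion, and black-box access to the algorithm with seed $\rho$.
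\end{definition}

Such a machine runs in time $2^{O(s)}$. Long vectors are never stored: they are passed as procedures that recompute a requested coordinate. For example, $\sigma\cdot v$ is explicit if $v$ is explicit and has entries at most $2^{O(s)}$ in absolute value. Explicit procedures can be nested to any constant depth, and all our nestings have constant depth.

\subsection{Random lists and pseudorandomness}

We use $R^{O(1)}$ random residues with moduli $R^{O(1)}$, and treat them as exactly uniform. Reading each from $O(\log R)$ random bits changes every probability by at most $1/R$.

A \emph{random list} of length $2^k$ in $\Z_q^r$ is the family $x_z=b_0+\sum_jz_jb_j$, $z\in\{0,1\}^k$, where $b_0,\dots,b_k$ are independent and uniform. Its members are uniform and pairwise independent. Let $p$ be the law of $f(x)$ for a function $f$ and uniform $x$, and let $\hat p$ be its empirical law on the list. Pairwise independence and Chebyshev's inequality give
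\begin{equation}\label{eq:list}
\E(\hat p(a)-p(a))^2\le2^{-k}p(a),\qquad p(a)\Pr[\hat p(a)=0]\le2^{-k}.
\end{equation}
If $f$ takes at most $V$ values, it follows that $\E\|\hat p-p\|_1\le(V2^{-k})^{1/2}$.

\begin{fact}[Nisan~\cite{Nis92}]\label{fact:nisan}
For $\ell\ge2$ and $b\ge\log\ell$, there is a generator that stretches $O(b\log\ell)$ bits to $\ell$ blocks of $b$ bits and fools, with error $2^{-b}$, every width-$2^b$ branching program that reads the blocks once, in order. Each block is computable from the seed in workspace $O(b)$.
\end{fact}

\section{Structure of the collisions of a coloring}\label{sec:structure}

In this section we assume $S\le R$. We replace the algorithm by a coloring $\chi$ of increments, and measure the harm done by a shift with a function $N$. The construction can evaluate $\chi$ but not $N$.

\begin{definition}[Stable coloring]
An \emph{$\varepsilon$-stable coloring} is a random triple $(\chi,N,\Delta)$, with $\chi:\Z^n\to\{0,1\}^S$ and $N,\Delta:\Z^n\to[0,1]$, such that:
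\begin{enumerate}
\item $N(0)=0$, $N(-v)=N(v)$, and $N(u+v)\le N(u)+N(v)$;
\item $N(u-u')\le\Delta(u)+\Delta(u')$ whenever $\chi(u)=\chi(u')$;
\item $\E\Delta(u)\le\varepsilon$ for each fixed $u$ with $\|u\|_1\le1/\varepsilon$.
\end{enumerate}
\end{definition}

\begin{theorem}[Sketching a stable coloring]\label{thm:structure}
There is an absolute constant $c_1$ with the following property. Given an oracle for $\chi$ and $R^{O(1)}$ random bits independent of the triple, there are an explicit map $\calA$ of size $O(S)$ with moduli $R^{O(1)}$, and an explicit map $\rep$ from sketch values to vectors of norm $R^{O(1)}$. If the coloring is $R^{-c_1}$-stable, then every $y$ with $\|y\|_\infty\le D$ satisfies
\[
\E\,N\bigl(y-\rep(\calA y)\bigr)=O(1/R).
\]
\end{theorem}

Write $\varepsilon=R^{-c_1}$. The construction and its exponents do not depend on the integer $c_1$, which we choose last. In particular, property~(3) applies to all vectors of norm $R^{O(1)}$ that occur below.

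\paragraph{Roadmap.}
We first express a common multiple of the unit vectors through differences from any dense set. We use this to construct $q$ and $C$, and then compute the quotient modulo $q$.

\subsection{Differences of a dense set}

Put $K=4R^3$, $H=K^5$, and $\kappa=40\log K$.

\begin{lemma}\label{lem:dense}
There is an explicit procedure with $R^{O(1)}$ random bits and an oracle for a set $E\subseteq\Z^n$ that behaves as follows. The random bits alone determine a family $\Omega$ of $R^{O(1)}$ vectors of norm $R^{O(1)}$. The procedure either aborts or outputs an integer $1\le q_0<K$ and identities
\begin{equation}\label{eq:q0}
q_0e_i=\sum_{j=1}^{\kappa+2}t_{ij}(x_{ij}-x'_{ij})\qquad(1\le i\le n),
\end{equation}
with $x_{ij},x'_{ij}\in\Omega\cap E$ and integers $|t_{ij}|\le R^{O(1)}$. If $E$ has density at least $R^{-3}$ in $[H]^n$, it aborts with probability $O(1/R)$.
\end{lemma}

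\begin{proof}
\emph{The procedure.}
Sample $w_1,\dots,w_{K^3}$ from $[H]^n$ and $h_1,\dots,h_\kappa,h'_1,\dots,h'_\kappa$ from $\{0,1\}^n$, uniformly and independently. Define the symmetric set
\[
F=\{u:\text{for some }l,\ w_l\in E\text{ and at least one of }w_l\pm u\text{ lies in }E\}.
\]
Let $U_0=F$. For $j=1,\dots,\kappa$, let $k_j$ be the least positive integer with $k_jh_j\in U_{j-1}$, and put
\[
U_j=F+\Bigl\{\sum_{l\le j}c_lh_l:\ c_l\in\Z,\ |c_l|<k_l\Bigr\}.
\]
Abort if there is no such $k_j$ with $k_1\cdots k_j<K$. Next, for each $i$, find the first $l$ such that both vectors obtained by setting coordinate $i$ of $h'_l$ to $0$ and to $1$ lie in $U_\kappa$. Abort if there is none.

\emph{The identities.}
Suppose there is no abort. Taking the first witnesses in a fixed order, we obtain
\[
f_j\coloneqq k_jh_j+\sum_{l<j}c_{jl}h_l\in F\quad(|c_{jl}|<k_l),
\qquad
e_i=f-f'+\sum_lb_lh_l\quad(|b_l|<2K),
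\]
where $f,f'\in F$ and the $b_l$ depend on $i$. Let $\Theta$ be the triangular matrix expressing the $f_j$ in terms of the $h_l$, and put $q_0=\det\Theta=\prod_jk_j$. Then
\[
(q_0\Theta^{-1})_{lj}=\sum_{l=j_0>\dots>j_r=j}(-1)^r\,c_{j_0j_1}\cdots c_{j_{r-1}j_r}\,\frac{q_0}{k_{j_0}\cdots k_{j_r}} .
\]
There are at most $2^\kappa$ terms, each an integer of absolute value at most $q_0$. Substituting for $q_0h_l$ writes $q_0e_i$ as an integer combination of $f,f',f_1,\dots,f_\kappa$ with coefficients $R^{O(1)}$. Each of these vectors is a difference of two points of $E$, which gives~\eqref{eq:q0}.

Up to sign, every vector tested for membership in $F$ has the form $u=h+\sum_lc_lh_l$. Here $h$ is zero or one of the $2n\kappa$ modifications of the $h'_l$, and $\prod_l(|c_l|+1)\le2K$. The number of such coefficient vectors is at most
\[
(2K)^2\Bigl(\sum_{c\in\Z}(|c|+1)^{-2}\Bigr)^\kappa\le4K^23^\kappa=R^{O(1)} .
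\]
Let $\Omega$ consist of all $w_l\pm u$ with $u$ of this form. A coefficient vector, and the list of the $k_j$, each fit in $O(\kappa+\log K)$ bits. The sum over chains is evaluated by enumerating subsets of $\{1,\dots,\kappa\}$ and recomputing each $c_{jl}$. Hence the procedure is explicit.

\emph{The abort probability.}
Assume that $E$ has density at least $4/K$, and let $w$ be uniform in $[H]^n$. Call $u$ \emph{popular} if $\Pr[w\in E,\,w+u\in E]\ge K^{-2}$. Except with probability $(4K+1)^ne^{-K}=O(1/R)$, the set $F$ contains every popular $u$ with $\|u\|_\infty\le2K$. Fix $w_1,\dots,w_{K^3}$ with this property.

Among any $K$ integer vectors $u_1,\dots,u_K\in[0,2K]^n$, two differ by an element of $F$. Indeed, by~\eqref{eq:shift} each event $w+u_j\in E$ has probability at least $2/K$. By inclusion--exclusion, two of these events intersect in probability at least $2/K^2$. By~\eqref{eq:shift} again, the corresponding difference is popular.

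Suppose the first phase aborts at $j$. Put $k'=\lceil K/(k_1\cdots k_{j-1})\rceil$, and consider the sums $\sum_{l\le j}c_lh_l$ with $0\le c_l<k_l$ for $l<j$ and $0\le c_j<k'$. There are between $K$ and $2K$ coefficient vectors, and the sums lie in $[0,2K]^n$. So two of them, $c$ and $c'$, give sums that differ by an element of $F$. At the last index $l$ where they differ, $|c_l-c'_l|h_l\in U_{l-1}$. This contradicts the minimality of $k_l$ if $l<j$, and the abort if $l=j$.

The sets $U_j$ increase. While $U_{j-1}$ has density below $3/4$ in $\{0,1\}^n$, we have $k_j\ge2$ with conditional probability at least $1/4$. Fewer than $\log K$ indices have $k_j\ge2$. By a Chernoff bound, $U_\kappa$ therefore has density at least $3/4$ except with probability $1/K$. In that case, for each $i$, at least half of the cube edges in direction $i$ have both ends in $U_\kappa$. The second phase then aborts with probability at most $n2^{-\kappa}$.
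\end{proof}

\subsection{A common multiplier}

Put $d=\lfloor(S+1)/\log R\rfloor$, which may be zero. Then $R^{d+1}\ge2^{S+1}$, $d+1\le R$, and $R^{O(d)}=2^{O(S)}$.

\begin{proposition}\label{prop:mult}
There is an explicit procedure that aborts or outputs an integer $1\le q\le4R^4$ and a matrix $C\in\Z^{d\times n}$ with entries bounded by $R^{O(1)}$. With probability $1-O(1/R)$, it does not abort and
\begin{equation}\label{eq:mult}
N(qv)\le R^{O(1)}\varepsilon\|v\|_1\qquad\text{for all }v\in\Z^n\text{ with }Cv=0 .
\end{equation}
\end{proposition}

\begin{proof}
For an integer matrix $G$ with columns $g_0,\dots,g_d$, give $z\in[R]^{d+1}$ the color $\chi(Gz)$. Let $\pi_G(z)$ be the next vector of the same color in cyclic lexicographic order. This is a permutation with at most $2^S$ fixed points, so it moves at least half of all $z$. It is explicit, since $z$ has $O(s)$ bits.

A \emph{trial} consists of independent uniform choices of $j\in\{0,\dots,d\}$, $a\in\{\pm1,\dots,\pm R\}$, $z\in[R]^{d+1}$, and $g_l\in[H]^n$ for $l\ne j$. Let $G^\circ$ be the matrix of these $d$ columns. For $g\in\Z^n$, complete it to $G$ by setting $g_j=g$, and let $z'=\pi_G(z)$. Define
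\[
E=\{g:z'_j-z_j=a\},\qquad \ell(g)=(z_l-z'_l)_{l\ne j},\qquad \Delta^*(g)=\Delta(Gz)+\Delta(Gz').
\]
For $g\in E$ we have $Gz'-Gz=ag-G^\circ\ell(g)$, and hence
\begin{equation}\label{eq:label}
N\bigl(ag-G^\circ\ell(g)\bigr)\le\Delta^*(g).
\end{equation}
Given the coloring and $G$, both $z$ and $z'$ are uniform. Thus $\E\Delta^*(g)\le2\varepsilon$ for each fixed $g$ of norm $R^{O(1)}$.

For every $\chi$, the expected density of $E$ in $[H]^n$ is at least $\frac12\cdot\frac1{d+1}\cdot\frac1{2R}\ge\frac1{4R^2}$. So with probability at least $1/(8R^2)$ the density is at least $1/(8R^2)\ge R^{-3}$. Make $R^3$ independent trials. Apply Lemma~\ref{lem:dense} to each, using one further string of random bits, and keep the first trial on which it does not abort. Such a trial exists with probability $1-O(1/R)$.

The family $\Omega$ is independent of the coloring and the trials. By Markov's inequality, with probability $1-1/R$ the sum of $\Delta^*(g)$ over all trials and all $g\in\Omega$ is at most $R^{O(1)}\varepsilon$. For the chosen trial, set
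\[
q=|a|q_0,\qquad Ce_i=\operatorname{sgn}(a)\sum_{l}t_{il}\bigl(\ell(x_{il})-\ell(x'_{il})\bigr).
\]
By \eqref{eq:q0}, \eqref{eq:label}, and subadditivity, $N(qe_i-G^\circ Ce_i)\le R^{O(1)}\varepsilon$ for every $i$. If $Cv=0$, then $qv=\sum_iv_i(qe_i-G^\circ Ce_i)$, which proves~\eqref{eq:mult}.
\end{proof}

\subsection{The finite quotient}

The following consequence of Reingold's theorem is proved in Appendix~\ref{app:group}.

\begin{fact}\label{fact:group}
Given the addition table of a finite Abelian group $\Gamma$, one can compute prime powers $q_j$ and an isomorphism $\Gamma\to\bigoplus_j\Z_{q_j}$ in logarithmic space.
\end{fact}

\begin{proposition}\label{prop:quotient}
Suppose Proposition~\ref{prop:mult} outputs $q$ and $C$, and put $r=R^2$. There are explicit vectors $v_1,\dots,v_r\in\Z^n$ with $Cv_l=0$ and $\|v_l\|_\infty<q$, and an explicit map $\calA_0$ of size $O(S)$ whose moduli divide $q$. Outside an event of probability $O(1/R)$, we have $\sum_lN(v_l)\le R^{O(1)}\varepsilon$ and
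\[
\ker\calA_0=q\Z^n+\Z v_1+\dots+\Z v_r .
\]
\end{proposition}

\begin{proof}
The refined coloring $\psi(x)=(\chi(x),Cx)$ takes at most $V$ values on $[q]^n$, for a fixed power of two $V=2^SR^{O(d)}=2^{O(S)}$. Define $k$ by $2^k=4RV^2$. All random choices below are fresh.

\emph{Sampling collisions.}
To produce $v_l$, draw a random list $(x_z)$ of length $2^k$ in $[q]^n$, a uniform index $z$, and a uniform $t\in[2^k]$. Partition the indices according to the color $\psi(x_z)$. Let $z'$ be the index $t$ steps after $z$ in the cyclic order of its class. Put $v_l=x_z-x_{z'}$, subtracting in $\Z^n$, so that $Cv_l=0$.

The map $z\mapsto z'$ is a permutation. Hence, given the coloring, $q$, and $C$, both $x_z$ and $x_{z'}$ are uniform in $[q]^n$. Although $q$ depends on the coloring, summing over its possible values gives $\E N(v_l)\le8R^4\varepsilon$ (we set $v_l=0$ after an abort). Markov's inequality gives the bound on $\sum_lN(v_l)$.

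\emph{The color predicts the coset.}
Fix $\psi$. For a subgroup $W\le\Z_q^n$ and uniform $x$, put
\[
p(a,Y)=\Pr[\psi(x)=a,\ x\in Y]\quad(Y\in\Z_q^n/W),\qquad \gamma(W)=\sum_a\max_Yp(a,Y).
\]
This is the success probability of the best guess of the coset from the color. It does not decrease as $W$ grows. Let $\hat\gamma(W)$ be its empirical version on a fresh list. By Cauchy--Schwarz and~\eqref{eq:list},
\[
\E|\hat\gamma(W)-\gamma(W)|\le\E\sum_a\Bigl(\sum_Y(\hat p(a,Y)-p(a,Y))^2\Bigr)^{1/2}\le(V2^{-k})^{1/2}\le0.001 .
\]
Given $z$, each member of its class is chosen as $z'$ with at least half its uniform probability. So if $\gamma(W)<0.99$, a fresh $v_l$ lies outside $W$ modulo $q$ with probability at least $\frac12\E[1-\hat\gamma(W)]\ge1/300$.

A subgroup of $\Z_q^n$ can grow at most $n\log q=O(R\log R)$ times. From now on let $W$ be generated by $v_1,\dots,v_r$ modulo $q$. By a Chernoff bound, $\gamma(W)\ge0.99$ except with probability $O(1/R)$. Assume this, and put $\Gamma=\Z_q^n/W$. Since $p(a,Y)\le1/|\Gamma|$, we get $|\Gamma|\le2V$.

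\emph{Testing membership.}
Working in $\Z_q^n$, let $p_x$ be the law of $\psi(x+w)$ for uniform $w\in W$, and put
\[
T(u)=\E_x\,\dTV(p_x,p_{x+u}).
\]
If $u\in W$, then $T(u)=0$. Otherwise, let $B_x$ be the set of colors for which the best guess is $x+W$. We have $\E_xp_x(B_x)\ge0.99$. Since $B_x$ and $B_{x+u}$ are disjoint, $\E_xp_{x+u}(B_x)\le0.01$. Hence $T(u)\ge0.98$.

Estimate $T(u)$ using two independent lists of length $2^{k'}$. One supplies $x$. The other lies in $\Z_q^r$ and supplies $w$ through $(t_l)\mapsto\sum_lt_lv_l$. By~\eqref{eq:list}, the expected error is at most $2(V2^{-k'})^{1/2}$. Comparing the estimate with $1/2$ decides whether a fixed $u$ lies in $W$, with error probability at most $5(V2^{-k'})^{1/2}$. For $k'=O(s)$ this test is explicit: it loops over colors and list indices with a constant number of counters.

\emph{Computing the matrix.}
Draw one more list $(y_z)$ of length $2^k$ in $\Z_q^n$. By~\eqref{eq:list}, it meets every coset except with probability $|\Gamma|^22^{-k}\le1/R$. Choose $k'=O(s)$ so that, with probability $1-1/R$, the test is correct on all vectors
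\[
y_z-y_{z'},\qquad y_z+y_{z'}-y_{z''},\qquad y_z-e_i .
\]
Name each coset by its first index in the list. The addition table of $\Gamma$ and the class of each $e_i$ are then explicit. Apply Fact~\ref{fact:group}, recomputing table entries when needed, and let column $i$ of $\calA_0$ be the coordinates of $e_i+W$. If these data do not describe elements of an Abelian group of order at most $2V$ and exponent dividing $q$, use the empty sketch. This check is explicit, so the size bound always holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
If Proposition~\ref{prop:mult} aborts, use the empty sketch and $\rep=0$. Otherwise, choose $Q=R^{O(1)}$, at least $2$, with $Q>2\|Cy\|_\infty$ for all inputs $y$, and put
\[
\calA y=(Cy\bmod Q,\ \calA_0y).
\]
Its size is $d\log Q+O(S)=O(S)$, and it determines $\varphi(y)\coloneqq(Cy,\calA_0y)$.

Draw a uniform $x^*\in[R^2]^n$ and an independent random list $(x_z)$ in the same box. Define $\rep(\calA y)=x_z-x^*$ for the first $z$ with $\varphi(x_z)=\varphi(x^*)+\varphi(y)$, and $\rep(\calA y)=0$ if there is none. By~\eqref{eq:shift}, $x^*+y$ is within $1/R$ of uniform on the box, where $\varphi$ takes $2^{O(S)}$ values. By~\eqref{eq:list}, a list of length $2^{O(s)}$ contains a suitable $z$ except with probability $2/R$.

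Assume this event and the conclusions of both propositions. The vector $v=y-\rep(\calA y)$ satisfies $Cv=0$ and $\calA_0v=0$. Hence
\[
v=\sum_lt_lv_l+qv'\qquad\text{with }t_l\in[q],\ v'\in\Z^n .
\]
This identity gives $Cv'=0$ and $\|v'\|_1\le R^{O(1)}$. Therefore $N(v)\le q\sum_lN(v_l)+N(qv')\le R^{O(1)}\varepsilon$, which is at most $1/R$ for large $c_1$. On the excluded events we use $N\le1$.
\end{proof}

\section{Translation invariance}\label{sec:invariance}

We now construct a prefix after which typical collisions are harmless.

\begin{definition}[Prefix distribution]\label{def:prefix}
Let $\mu$ be a law on $\{0,\dots,L\}^n$ and let $0<\varepsilon<1$. Choose powers of two $M,B\le\poly(n,L,1/\varepsilon)$ with
\[
n\ln(ML+1)/M\le\varepsilon^2/8,\qquad nM^2L/B\le\varepsilon/4 .
\]
Draw independently $P_1,\dots,P_M$ uniform in $[B]^n$, increments $X_1,\dots,X_M\sim\mu$, and $t$ uniform in $\{1,\dots,M\}$. The \emph{$(\mu,\varepsilon)$-prefix} moves the frequency vector along
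\[
0\to P_1\to P_1+X_1\to P_2\to P_2+X_2\to\dots\to P_t,
\]
with one canonical block for each arrow. We write $P=P_t$, and $\sigma$ for the state at its end.
\end{definition}

Appending $\can(y-P)$ gives a stream of length $\poly(n,D,L,1/\varepsilon)$ with final vector $y$. It is independent of $\rho$, and strict if $y\ge0$.

Fix $\rho$, which we suppress in the notation. Let $\nu_\sigma$ be the law of $P$ given $\sigma$, and put
\[
N_\sigma(v)=\dTV(\nu_\sigma,\tau_v\nu_\sigma),\qquad
\Delta_\sigma(x)=\E_{X\sim\mu}\bigl[N_\sigma(x-X)\mid\sigma\cdot X=\sigma\cdot x\bigr].
\]
We set $\Delta_\sigma(x)=1$ if the condition has probability zero. The function $N_\sigma$ is symmetric and subadditive, so
\begin{equation}\label{eq:defect}
\sigma\cdot x=\sigma\cdot x'\quad\Longrightarrow\quad N_\sigma(x-x')\le\Delta_\sigma(x)+\Delta_\sigma(x').
\end{equation}

\begin{lemma}[Invariance under collisions]\label{lem:invariance}
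If $X\sim\mu$ is independent of the prefix, then $\E\Delta_\sigma(X)\le\varepsilon$.
\end{lemma}

\begin{proof}
A \emph{random collision at $\sigma$} is $Y=X-X'$, where $X\sim\mu$ and $X'$ is drawn from $\mu$ conditioned on $\sigma\cdot X'=\sigma\cdot X$, using fresh randomness. Given $\sigma$, it is independent of $P$. Thus
\begin{equation}\label{eq:triple}
\E\Delta_\sigma(X)=\E N_\sigma(Y)=\dTV\bigl((\sigma,Y,P),(\sigma,Y,P+Y)\bigr).
\end{equation}

\emph{Adding a random walk.}
Let $Z_j=X_1+\dots+X_j$. Modify the experiment by setting $P_j=P_j^\circ+Z_{j-1}$, where the $P_j^\circ$ are independent and uniform in $[B]^n$. By~\eqref{eq:shift}, this changes the joint law of all positions and increments by at most $nM^2L/B\le\varepsilon/4$. It therefore suffices to bound the right side of~\eqref{eq:triple} by $\varepsilon/2$ in the modified experiment.

There, the jump from $P_j+X_j$ to $P_{j+1}$ equals $P^\circ_{j+1}-P^\circ_j$ and does not involve the increments. Continue the stream through all $M$ rounds. Let $\sigma_j$ be the state on arrival at $P_j$, and put
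\[
\calF_j=(P^\circ_1,\dots,P^\circ_M,\ \sigma_1\cdot X_1,\dots,\sigma_j\cdot X_j).
\]
Then $\calF_{j-1}$ determines $\sigma_j$, and $(\calF_{j-1},X_j)$ determines $\calF_j$.

\emph{Entropy increments.}
Let $\lambda_j$ be the law of $Z_{j-1}$ given $\calF_{j-1}$. Since $X_j$ is independent of $(Z_{j-1},\calF_{j-1})$, the law of $Z_j$ given $(\calF_j,X_j)$ is $\tau_{X_j}\lambda_j$. With entropy $\mathbf H$ measured in nats,
\[
I(X_j;Z_j\mid\calF_j)=\mathbf H(Z_j\mid\calF_j)-\mathbf H(Z_{j-1}\mid\calF_{j-1}).
\]
These terms sum to at most $n\ln(ML+1)$. Pinsker's and Jensen's inequalities give
\[
\frac1M\sum_j\E\,\dTV\bigl(\tau_{X_j}\lambda_j,\operatorname{Law}(Z_j\mid\calF_j)\bigr)\le\sqrt{\frac{n\ln(ML+1)}{2M}}\le\frac\varepsilon4 .
\]
Let $X'_j$ be a conditionally independent copy of $X_j$ given $\calF_j$. By the triangle inequality, $\dTV(\lambda_j,\tau_{X_j-X_j'}\lambda_j)$ has expectation at most $\varepsilon/2$ on average over $j$. Given $\calF_{j-1}$, the difference $X_j-X'_j$ has the law of a random collision at $\sigma_j$. Hence $\E\,\dTV(\lambda_t,\tau_Y\lambda_t)\le\varepsilon/2$.

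Finally, given $(t,\calF_{t-1},Y)$, the state $\sigma$ is fixed and $P$ is distributed as a translate of $\lambda_t$. This gives the required bound.
\end{proof}

\section{From streaming algorithms to linear sketches}\label{sec:reduction}

Both reductions decode in the same way.

\begin{lemma}[Decoding from a representative]\label{lem:decode}
Let $\tilde y$ be a function of $y$, $\rho$, $\sigma$, and randomness $\omega$ that is independent of $\rho$ and the prefix. Then
\[
\dTV\bigl((\rho,\sigma\cdot(\tilde y-P)),\ (\rho,\sigma\cdot(y-P))\bigr)\le\E N_\sigma(y-\tilde y).
\]
\end{lemma}

\begin{proof}
Given $(\rho,\sigma,\omega)$, the vector $\tilde y$ is fixed and $P\sim\nu_\sigma$. The laws of $\tilde y-P$ and $y-P$ are then at distance $N_\sigma(y-\tilde y)$.
\end{proof}

If $S\ge n\log(2D+1)$, both theorems below are immediate: store $y$ modulo $2D+1$, and decode by running $\can(y)$. In the proofs we may therefore assume $S\le2nD\le R$.

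\subsection{Explicit reduction}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that every $S$-bit algorithm is $(R^c,O(1/R))$-simulated by a randomized linear sketch of size $O(S)$ with moduli $R^{O(1)}$. Its randomness consists of $\rho$ and $R^{O(1)}$ independent uniform bits. Its moduli, entries, and decoder are explicit.
\end{theorem}

\begin{proof}
Let $\varepsilon=R^{-c_1}$ and $L=2/\varepsilon^2$, and let $\mu$ be uniform on $[L]^n$. From disjoint parts of the random string, read a $(\mu,\varepsilon/2)$-prefix, a vector $X^*\sim\mu$, and the bits required by Theorem~\ref{thm:structure}. Run the prefix to obtain $\sigma$, and define
\[
\chi(u)=\sigma\cdot(X^*+u),\qquad N=N_\sigma,\qquad\Delta(u)=\Delta_\sigma(X^*+u).
\]
For $\|u\|_1\le1/\varepsilon$, Lemma~\ref{lem:invariance} and~\eqref{eq:shift} give $\E\Delta(u)\le\varepsilon/2+\|u\|_1/L\le\varepsilon$. With~\eqref{eq:defect}, this shows that the coloring is $\varepsilon$-stable.

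Since $\chi$ is explicit, so are the maps $\calA$ and $\rep$ of Theorem~\ref{thm:structure}. The decoder returns $\sigma\cdot(\rep(\calA y)-P)$, reading $P$ from the random string. The two maps depend on the prefix only through $\sigma$. Lemma~\ref{lem:decode} therefore bounds the simulation error by $O(1/R)$.
\end{proof}

\subsection{Short-seed reduction}

\begin{theorem}\label{thm:seed}
There are an absolute constant $c$ and a fixed setup procedure with the following property. Given black-box access to an $S$-bit algorithm, it uses read-once coins, space $O(s\log n)$, and time $2^{O(s)}$ to produce a key of $O(s\log n)$ bits. With the key in place of a random string, there are an explicit matrix $A\in\{-1,0,1\}^{m\times n}$, $m=O(s)$, and an explicit decoder such that the sketch $Ay\bmod(2nD+1)$ $(R^c,O(1/R))$-simulates the algorithm.
\end{theorem}

We will express each $e_i$, up to one collision, as a signed sum of $m$ pseudorandom vectors. The existence of such a collision is not a property that a narrow branching program can obviously check. We reduce it to a second moment, using a frequency cutoff like the one in~\cite[Lemma~5.1.1]{JLY26}. Let $\Bin_j$ be the law of a sum of $j$ fair bits. The next fact is proved in Appendix~\ref{app:split}.

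\begin{fact}\label{fact:split}
There are a constant $\lambda<1$ and sequences $\alpha,\beta:\Z\to\mathbb R$ with
\[
\alpha+\beta=\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}},\qquad\|\alpha\|_1\le\tfrac12,\qquad\|\beta\|_1\le3,\qquad\|\beta*\Bin_j\|_1=O(\lambda^j).
\]
\end{fact}

Let $m$ be a large constant multiple of $s$, and let $m\le b=O(s)$. Let the rows of $G\in\{0,1\}^{n\times m}$ be the blocks generated by Fact~\ref{fact:nisan}, truncated to $m$ bits. Put $e_0=0$. For a fixed $\rho$ and state $\sigma$, let $p_i$ be the law of $\sigma\cdot(Gz+e_i)$ over uniform $z\in\{0,1\}^m$.

\begin{lemma}\label{lem:overlap}
For every $\rho$, $\sigma$, and $1\le i\le n$, we have $\Pr_G[\|p_i-p_0\|_1>1]\le R^{-2}$.
\end{lemma}

\begin{proof}
For a state $a$, define
\[
f_a(x)=\mathbf 1[\sigma\cdot x=a],\qquad\phi_a(x)=\sum_k\beta(k)f_a(x+ke_i),\qquad\xi_a=\E_z\,\phi_a(Gz).
\]
Then $p_i(a)-p_0(a)=\xi_a+\E_z\sum_k\alpha(k)f_a(Gz+ke_i)$. Since $\sum_af_a=1$,
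\[
\|p_i-p_0\|_1\le\tfrac12+\sum_a|\xi_a| .
\]

First let $G$ be uniform. Fix $z,z'$, and let $J=\{j:z_j=1,\,z'_j=0\}$. Condition on all entries of $G$ except $G_{ij}$ for $j\in J$. Then $Gz'$ is fixed, and $Gz$ is a fixed vector plus a $\Bin_{|J|}$ multiple of $e_i$. By Fact~\ref{fact:split}, $|\E_G\phi_a(Gz)\phi_a(Gz')|=O(\lambda^{|J|})$. Averaging over $z,z'$ gives
\[
\E_G\,\xi_a^2=O\bigl(((3+\lambda)/4)^m\bigr).
\]

For fixed $z,z',k,k'$, the product $f_a(Gz+ke_i)f_a(Gz'+k'e_i)$ is computed by running two copies of the algorithm while reading the rows of $G$ in order. This is a branching program of width $2^{2S}\le2^b$. So passing to the pseudorandom $G$ changes $\E\xi_a^2$ by at most $\|\beta\|_1^22^{-b}$. Consequently $\E\sum_a|\xi_a|\le2^{S-\Omega(m)}\le R^{-2}/2$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
Let $\mu$ be the law of $Gz+e_I$, where $G$ and $z$ are drawn as above, $I$ is uniform in $[R]$, and $e_I=0$ for $I>n$. Run the $(\mu,R^{-3})$-prefix to obtain $\sigma$. Then draw a fresh $G$ and a uniform $r\in[2^m]$. By Lemma~\ref{lem:invariance},
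\begin{equation}\label{eq:probe}
\E\Delta_\sigma(Gz+e_i)\le R^{-2}\qquad(0\le i\le n).
\end{equation}

\emph{The matrix.}
Fix $i\ge1$. For each state $a$ and each $j$, pair the $j$-th vector $z$ satisfying $\sigma\cdot(Gz+e_i)=a$ with the $j$-th vector $z'$ satisfying $\sigma\cdot(Gz')=a$, if both exist. The number of pairs is $n_i=2^m(1-\frac12\|p_i-p_0\|_1)$. If $n_i\ge2^{m-1}$, take pair number $r\bmod n_i$ and set $Ae_i=z'-z$. Otherwise set $Ae_i=0$. Enumerating states and vectors in $\{0,1\}^m$ shows that $A$ is explicit.

By Lemma~\ref{lem:overlap}, all $n_i$ are at least $2^{m-1}$ except with probability $1/R$. In that case each pair is chosen with probability at most $2\cdot2^{-m}$, and
\[
e_i-GAe_i=(Gz+e_i)-Gz'
\]
is a collision. Each $z$ and each $z'$ occurs in at most one pair. By \eqref{eq:defect} and \eqref{eq:probe}, this case contributes at most $4R^{-2}$ to $\E N_\sigma(e_i-GAe_i)$. Hence
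\[
\E N_\sigma(y-GAy)\le1/R+4\|y\|_1R^{-2}=O(1/R).
\]
The decoder recovers $Ay$ from its residues and returns $\sigma\cdot(GAy-P)$. By Lemma~\ref{lem:decode}, its simulation error is $O(1/R)$.

\emph{Pseudorandom positions.}
Replace $P_1,\dots,P_M$, one at a time, by outputs of Fact~\ref{fact:nisan} on independent seeds, with one block per coordinate. Use block length $b'=O(s)$ with $b'\ge\log B$ and $M2^{2S-b'}\le1/R$.

Consider the replacement of $P_j$ for $j\le t$, and fix $y$ and all other randomness. The vector $P_j$ occurs in two blocks only. The first arrives at $P_j$, in some state $a$. The second is the jump to $P_{j+1}$ if $j<t$, and the decoder's block if $j=t$. Let $a'$ be the state after it. The pair $(a,a')$ determines the decoded state.

Once a value of $a$ is fixed, each of the two blocks starts in a fixed state and adds $\pm P_j$ plus a fixed vector. For $j=t$, this holds because $A$ is determined by $\rho,a,G,r$. So the event that the pair takes a given value is decided by a branching program of width $2^{2S}$, which reads $P_j$ once and runs both blocks side by side. The law of the pair therefore changes by at most $2^{2S-b'}$. All the replacements together cost at most $1/R$.

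\emph{The key.}
While running the prefix, the setup procedure keeps the state, its counters, the seeds of two positions, and a description of one increment. The key consists of $\sigma$, $r$, and the seeds of $G$ and $P$.
\end{proof}

\section{Applications and limitations}\label{sec:apps}

\subsection{Uniform streaming machines}

We turn to the usual algorithmic model, where coins can be read only once and everything that is stored counts as space. Let $c$ be as in Theorem~\ref{thm:seed}.

\begin{corollary}\label{cor:uniform}
Consider a probabilistic machine that always halts, uses $S$ bits of memory during initialization, updates, and recovery, and tosses at most $R$ coins per operation. Suppose it solves a problem with error $\delta$ on all streams of length at most $R^c$ whose final vector satisfies $\|y\|_\infty\le D$. Then a machine with $O(s\log R)$ bits of memory, whose code is computable from that of the first, solves the problem on these inputs with error $\delta+O(1/R)$, on streams of \emph{any} length. Between updates it stores only an input-independent key and a linear sketch of the frequency vector.
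\end{corollary}

\begin{proof}
Reserve $R$ coins for initialization and for each update. On a fixed stream of length at most $R^c$, the machine is a branching program of width $2^{O(s)}$ in $R^{O(1)}$ coins. Take these coins from Fact~\ref{fact:nisan}, with a seed $\rho$ of $O(s\log R)$ bits. This changes the law of the final state by at most $1/R$. After adding a clock, we have an $O(s)$-bit algorithm whose transitions are computable from $\rho$ in workspace $O(s)$.

Apply Theorem~\ref{thm:seed}. The seed $\rho$, the key, and the $O(s)$ counters take $O(s\log R)$ bits. To answer a query, run the original recovery routine on the decoded state.
\end{proof}

\subsection{Running time of black-box reductions}

The next proposition adapts the standard collision argument for hidden subgroups and generic groups~\cite{Sim97,Sho97}.

\begin{proposition}\label{prop:time}
Let $n$ be large and $S\le n/4$. Suppose a procedure makes at most $T$ black-box queries to any deterministic $S$-bit algorithm for a Boolean function, and prints a linear map $\calA$ of size at most $n/2$. Suppose that some decoder, which may depend arbitrarily on the algorithm and on $\calA$, is correct with probability $2/3$ on each $y\in\{0,1\}^n$. Then $T+1=\Omega(2^{S/2})$.
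\end{proposition}

\begin{proof}
Choose a uniform $U\in\mathbb F_2^{S\times n}$ and a uniform bijection $\pi:\mathbb F_2^S\to\{0,1\}^S$. The algorithm stores $\pi(Uy)$ and reports whether $Uy=0$.

We can answer queries without $U$ by attaching labels $(j,x)$, with $x\in\mathbb F_2^n$, to states. The initial state has label $(0,0)$ and is the only accepting state. A queried state not seen before gets label $(j,0)$ for a new $j$. An update moves $(j,x)$ to $(j,x+e_i)$, and a new label gets a random unused state. Give $(j,x)$ the value $a_j+Ux$, where $a_0=0$ and the other $a_j$ are uniform. This process can be coupled with the true one until two labels have equal values. There are at most $2T+1$ labels, and two of them have equal values with probability $2^{-S}$. So $(U,\calA)$ is within $(2T+1)^22^{-S}$ of an independent pair.

Fix $\calA$ independently of $U$. Let $n_a$ count the nonzero $y\in\{0,1\}^n$ with $\calA y=a$, and let $n_a^U$ count those that also satisfy $Uy=0$. The events $Uy=0$ are pairwise independent, so
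\[
\sum_a\E|2^Sn^U_a-n_a|\le\sum_a\sqrt{2^Sn_a}\le2^{S/2+n/4+n/2}\le2^{7n/8}.
\]
Thus the sketch of a uniform nonzero $y\in\ker U$ and the sketch of a uniform nonzero $y$ have expected distance $O(2^{-n/8})$. The second input has $Uy\ne0$ except with probability $2^{-S}$. On an equal mixture of the two, any decoder succeeds with probability at most $\frac12+O(2^{-n/8})+O((T+1)^22^{-S})$.
\end{proof}

\appendix
\section{Proofs of the auxiliary facts}

\subsection{Decomposing an Abelian group}\label{app:group}

\begin{proof}[Proof of Fact~\ref{fact:group}]
Membership in the subgroup generated by a given set is connectivity in an undirected Cayley graph. It is therefore decidable in logarithmic space~\cite{Rei08}. We use this to implement the classical construction of a basis.

For a prime $p$ and $k\ge1$, let $V_{p,k}=\{p^{k-1}g:p^kg=0\}$. These $\mathbb F_p$-spaces decrease with $k$. The dimension of $V_{p,k}/V_{p,k+1}$ is the number of cyclic factors of $\Gamma$ of order $p^k$. Select $w\in V_{p,k}$ if it is not generated by $V_{p,k+1}$ and the elements of $V_{p,k}$ that precede it in the table. For each selected $w$, let $b_w$ be the first element with $p^{k-1}b_w=w$. It has order $p^k$. All of these can be enumerated in logarithmic space.

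For each $p$, the selected elements form a basis of $V_{p,1}$. Hence the kernel of $\bigoplus_w\langle b_w\rangle\to\Gamma$ has no element of prime order. The two groups have equal size, so the map is an isomorphism. To find the coordinates of an element, try all coefficient tuples. Each has $O(\log|\Gamma|)$ bits.
\end{proof}

\subsection{Splitting a difference}\label{app:split}

\begin{proof}[Proof of Fact~\ref{fact:split}]
Let $f$ be a Lipschitz function on $\mathbb R/\Z$ with Fourier coefficients $a_k$, and let $0<u\le1$. Cauchy--Schwarz with weights $1+u^2k^2$ and Parseval's identity give the Carlson--Beurling bound
\begin{equation}\label{eq:beurling}
\sum_k|a_k|=O(u^{-1/2})\bigl(\|f\|_2+u\|f'\|_2\bigr).
\end{equation}
For small $u$, let $h$ be the even trapezoid equal to $1$ on $[-u,u]$ and to $0$ outside $[-2u,2u]$. Let $\alpha$ be the real sequence with Fourier transform $f(\theta)=(e^{-2\pi i\theta}-1)h(\theta)$. On its support, $|f|=O(u)$ and $|f'|=O(1)$. So~\eqref{eq:beurling} gives $\|\alpha\|_1=O(u)$. Fix a constant $u$ that makes this at most $1/2$, and put $\beta=\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}}-\alpha$.

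The Fourier transform of $\beta*\Bin_j$ is
\[
(e^{-2\pi i\theta}-1)(1-h(\theta))\Bigl(\frac{1+e^{-2\pi i\theta}}2\Bigr)^j .
\]
It vanishes on $[-u,u]$, so it and its derivative are $O((j+1)\cos^j(\pi u))$. By~\eqref{eq:beurling}, any $\lambda\in(\cos\pi u,1)$ works.
\end{proof}

\begin{thebibliography}{AHLW16}\small
\bibitem[AHLW16]{AHLW16} Y. Ai, W. Hu, Y. Li, and D. P. Woodruff. New characterizations in turnstile streams with applications. \emph{CCC}, 2016.
\bibitem[Cha02]{Cha02} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113, 2002.
\bibitem[Gan08]{Gan08} S. Ganguly. Lower bounds on frequency estimation of data streams. \emph{CSR}, 2008.
\bibitem[HLY19]{HLY19} K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. \emph{CCC}, 2019.
\bibitem[Ind06]{Ind06} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53, 2006.
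\bibitem[JLY26]{JLY26} C. Jiang, Y. Liu, and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. arXiv preprint, April 2026.
\bibitem[KP20]{KP20} J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. \emph{STOC}, 2020. arXiv:1905.02358.
\bibitem[KV83]{KV83} V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11, 1983.
\bibitem[LNW14]{LNW14} Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. \emph{STOC}, 2014.
\bibitem[Nis92]{Nis92} N. Nisan. Pseudorandom generators for space-bounded computation. \emph{Combinatorica} 12, 1992.
\bibitem[Rei08]{Rei08} O. Reingold. Undirected connectivity in log-space. \emph{J. ACM} 55, 2008.
\bibitem[Sho97]{Sho97} V. Shoup. Lower bounds for discrete logarithms and related problems. \emph{EUROCRYPT}, 1997.
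\bibitem[Sim97]{Sim97} D. R. Simon. On the power of quantum computation. \emph{SIAM J. Comput.} 26, 1997.
\end{thebibliography}

\end{document}
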